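# Strategy Iteration Is Exponential on Almost Acyclic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration is polynomial on Markov decision processes in which one state lies on every cycle, because it then behaves like Newton's method in one variable. We show that the corresponding statement for two players is false. There are deterministic turn-based games with $n$ vertices and $O(n)$-bit data on which Hoffman–Karp strategy iteration takes $2^{\Omega(n)}$ iterations from a suitable initial strategy. In these games one vertex lies on every cycle, the pathwidth is bounded, and all edges but one have the same discount factor. The bound also holds with Gauss–Seidel sweeps, exact Newton steps, and lookahead of exponential depth.

If the exceptional edge is given the common discount factor, $O(mn^2\log n)$ iterations suffice, where $m$ is the number of edges. More generally, we bound the number of iterations on almost acyclic games by a nearly linear function of a ratio of stopping probabilities, and we show that this dependence is optimal up to logarithmic factors. The construction also gives $2^{\Omega(\sqrt n)}$ iterations on simple stochastic games with one feedback vertex, and $\Omega(H/\log^2H)$ iterations on discounted stochastic games with horizon $H$ and $O(\log H)$ states.

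**Keywords:** stochastic games, strategy iteration, Newton's method, computational complexity, lower bounds

## 1 Introduction

A turn-based stochastic game is a Markov decision process (MDP) in which some states belong to an opponent [Sha53; Con92]. Policy iteration extends to such games as the *strategy iteration* algorithm of Hoffman and Karp [HK66]. The maximizing player evaluates her strategy against a best response, moves to a best edge at each of her vertices, and repeats.

Strategy iteration is strongly polynomial for a fixed discount factor [HMZ13]. In general it is exponential [Fri11], even with one player [Fea10; HDJ12], and it is not polynomial even on deterministic MDPs [ZY26]. Structure in the graph can restore a polynomial bound. Madani [Mad02] called a graph *almost acyclic* if a single bottleneck vertex meets all its cycles. He proved that policy iteration on almost acyclic MDPs is polynomial, using Radzik's analysis of Newton's method [Rad92]. His paper closes by noting that policy improvement for games also has a Newton interpretation [PAI69], and by proposing this as a reason to pursue the analysis.

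Almost acyclic games are the first test of that proposal, and the evidence so far has been favorable. They can be solved in polynomial time by bisection, and strategy iteration takes linearly many steps on the related class of MAX-acyclic simple stochastic games [ACS14]. Under the mean-payoff criterion, strategy iteration is strongly polynomial when some state has bounded return time [AG13]. Friedmann's hard games are simple under several directed width measures [CGR12], but they contain a disjoint cycle for every bit of a counter. One-player examples are ruled out by Madani's theorem.

We prove that a single bottleneck is nevertheless enough for exponential behavior (Theorem 4.6). Our games are deterministic and have bounded pathwidth, and all edges but one share a discount factor. From a specified initial strategy, strategy iteration takes $2^{\Omega(n)}$ iterations. The maximizer has two edges per vertex, so this is best possible up to the constant in the exponent. The same games defeat the usual ways of strengthening the improvement step, including solving the whole acyclic part exactly in every iteration.

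We also identify the quantity that governs the run time. The *spread* $\kappa$ of an almost acyclic game compares the largest and smallest probabilities of stopping before the next visit to the bottleneck. Strategy iteration takes $O(mn\kappa\log(2n\kappa))$ iterations (Theorem 3.2), and it can take $\Omega(\kappa/\log^2\kappa)$ on games with $O(\log\kappa)$ edges (Corollary 4.8). Deterministic games with one discount factor have $\kappa\le n$. So the discount of a single edge separates a strongly polynomial bound from an exponential one.

There are three further consequences, each for a suitable initial strategy.

- Round-robin switching and two standard randomized rules are superpolynomial on almost acyclic games (Theorem 4.7).
- The dependence on the horizon in the bound of Hansen, Miltersen and Zwick [HMZ13] is tight up to logarithmic factors (Corollary 4.8).
- Strategy iteration takes $2^{\Omega(\sqrt n)}$ iterations on fair-coin simple stochastic games with one feedback vertex (Corollary 4.9).

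The construction uses a gadget that folds an interval repeatedly and then undoes the folds. Folding is a familiar way to obtain exponentially many linear pieces from a small circuit; see for example [Tel16]. Here a frozen strategy undoes the folds correctly on only one piece, and the opponent punishes it at the end of that piece. Ten shifted copies of the gadget take turns, each delaying the algorithm while the others recover. Gaining time for a reset is also the purpose of Friedmann's deceleration lane [Fri11].

Section 2 gives definitions. Section 3 explains what remains of the Newton analysis with two players and proves the upper bound. Section 4 proves the lower bounds.

## 2 Preliminaries

A game has $n$ vertices, each owned by Max or Min, and $m$ edges. Each vertex $v$ has a nonempty set $E_v$ of edges. When the owner of $v$ picks $e\in E_v$, Max receives the reward $r_e$ and play moves to $w$ with probability $Pr(e,w)$. With the remaining probability play stops. We assume that play stops with probability one under all strategies. The game is *deterministic* if each edge has a single end-vertex. The probability of reaching that vertex is then the *discount factor* of the edge. These are the two-player versions of the MDP(2) problems of [Mad02].

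A *strategy* $\sigma$ selects one edge at each Max vertex. Its value vector $\mathcal V_\sigma$ gives the expected total reward from each vertex against a best response of Min. For a vector $Y$, put
$$Q_Y(e)=r_e+\sum_w Pr(e,w)Y(w).$$

We use three standard facts [Sha53; Con92; HMZ13].

- Some *optimal* strategy maximizes all coordinates of $\mathcal V_\sigma$ at once.
- If $\sigma$ is not optimal, some Max vertex $v$ is *improvable*: it has an edge with $Q_{\mathcal V_\sigma}(e)>\mathcal V_\sigma(v)$.
- If $Y(v)\le Q_Y(e)$ whenever $e\in E_v$ is an edge of $\sigma$ or an edge of Min, then $Y\le\mathcal V_\sigma$.

### 2.1 Strategy Iteration

Given $\sigma_t$, strategy iteration lets $\sigma_{t+1}(v)$ maximize $Q_{\mathcal V_{\sigma_t}}(e)$ over $E_v$ at every Max vertex $v$, keeping the old edge in a tie. The value vectors are nondecreasing. The algorithm halts, at an optimal strategy, when no edge changes.

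### 2.2 Almost Acyclic Games

A game is *almost acyclic* if some vertex $b$ lies on every cycle. Following [Mad02], we roll the graph out by splitting $b$ into a start $b_s$, which keeps the outgoing edges, and a target $b_t$, which keeps the incoming ones.

Suppose that Max is paid $x$ on reaching $b_t$. Let $f_v(x)$ be the value of $v$ in this acyclic game, and let $f_{v,\sigma}(x)$ be its value when Max must play $\sigma$. We write $f_b$ and $f_{b,\sigma}$ for the values at $b_s$.

The *gain function* $g_\sigma(x)=f_{b,\sigma}(x)-x$ is strictly decreasing, and its zero is $x(\sigma):=\mathcal V_\sigma(b)$. Thus
$$x(\sigma)\ge x\iff g_\sigma(x)\ge0,\qquad\text{and}\qquad \mathcal V_\sigma(v)=f_{v,\sigma}(x(\sigma)).\tag{1}$$

### 2.3 Variants of the Improvement Step

Our lower bound covers a class of algorithms. Given $\sigma$, let $x^{[0]}=x(\sigma)$ and $x^{[i+1]}=f_b(x^{[i]})$. This sequence is nondecreasing. An *update with lookahead $h$* of a Max vertex $v$ assigns to $v$ an edge maximizing $Q_Y$, for some vector $Y$ satisfying
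$$Y\ge \mathcal V_\sigma,\qquad Y(b)\le x^{[h]},\qquad Y(w)\le f_w(x^{[h]})\ \text{ for } w\ne b.\tag{2}$$
The vector $Y$ may depend on $v$, and ties may be broken in any way.

A *run with lookahead $h$* is a sequence $\sigma_0,\sigma_1,\dots$ with $x(\sigma_t)$ nondecreasing, in which iteration $t$ produces $\sigma_{t+1}$ from $\sigma_t$ by updating some set of Max vertices. The run is *full* if every iteration updates all of them.

Strategy iteration is a full run with $h=0$. More generally, start from $Y=\mathcal V_\sigma$ and perform Bellman backups, each replacing $Y(v)$ by the best $Q_Y(e)$ for the owner of $v$. They may be done in any order or in parallel, with at most $h$ at $b$. Then (2) holds throughout and $Y$ never decreases. Give each Max vertex the edge used in its last backup. By the third standard fact, the new strategy has value at least $Y\ge\mathcal V_\sigma$.

Full runs therefore include Gauss–Seidel sweeps and $h$-step lookahead [EDSM18]. They also include the *exact Newton step*, which solves the rolled-out game at $x(\sigma)$.

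## 3 Strategy Iteration as a Newton's Method

An exact Newton step picks the gain function that is highest at the current $x$ and moves to its zero. With one player the gain functions are lines, and each step halves either the height or the slope [Rad92].

With two players the gain functions are only concave, so they can be nearly flat at $x$ and fall steeply just after it. For example, let
$$g_j(x)=\min\{(2J-j-x)/(2J),\ j-x\},\qquad j=1,\dots,J.$$
The zero of $g_j$ is $j$, and for $j<J$ the highest function there is $g_{j+1}$. The method visits all $J$ functions. This example has size $J$, so it is not yet a superpolynomial lower bound, but it shows why the ratio of slopes matters.

Say that an almost acyclic game has *spread at most $\kappa$* if there is an $s>0$ with the following properties under every pair of strategies. Play from $b_s$ stops before $b_t$ with probability at least $s$. Play from any vertex stops before $b_t$ with probability at most $\kappa s$.

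Let $\alpha_v\ge1-\kappa s$ be the least probability, over all pairs of strategies, of reaching $b_t$ from $v$. Then $\alpha_{b_t}=1$ and $\alpha_v=\min_{e\in E_v}\sum_wPr(e,w)\alpha_w$. The slopes of $f_v$ and $f_{v,\sigma}$ lie in $[\alpha_v,1]$, and at $b_s$ they are at most $1-s$.

Give $b_t$ height $0$. Give every other vertex the least positive height exceeding the heights of all its successors. Heights are at most $n$. Let $\sigma_0,\sigma_1,\dots$ be produced by strategy iteration, with the last strategy repeated forever, and put $x_t=x(\sigma_t)$. The next lemma is a two-player form of Lemma 4.1 of [Mad02].

**Lemma 3.1** *If $v$ has height $i$ and $t\ge t_0+i$, then*
$$f_{v,\sigma_t}(x_t)\ge f_v(x_{t_0})+\alpha_v(x_t-x_{t_0}).$$

*Proof.* We use induction on $i$. Equality holds at $b_t$. Let $i\ge1$, and let $Y(w)=f_{w,\sigma_{t-1}}(x_{t-1})$. Since $\sigma_t$ is greedy for $Y$, backward induction gives $f_{w,\sigma_t}(x_{t-1})\ge Y(w)$ for all $w$. Hence $f_{v,\sigma_t}(x_{t-1})$ is at least the best $Q_Y(e)$ for the owner of $v$.

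By the induction hypothesis at time $t-1$, this quantity is at least $f_v(x_{t_0})+\alpha_v(x_{t-1}-x_{t_0})$. Raising the argument from $x_{t-1}$ to $x_t$ adds at least $\alpha_v(x_t-x_{t-1})$. ∎

We combine the lemma with the edge elimination argument of [Ye11; HMZ13]. The result is a counterpart of the mean-payoff theorem of [AG13].

**Theorem 3.2** *On an almost acyclic game of spread at most $\kappa$, strategy iteration takes $O(mn\kappa\log(2n\kappa))$ iterations. If the game is deterministic and all edges have the same discount factor, it takes $O(mn^2\log n)$ iterations.*

*Proof.* Let $x^*$ be the optimal value of $b$, and let $\Delta_t=x^*-x_t$. Lemma 3.1 at $b_s$ gives
$$\kappa s\,(x_{t+n}-x_t)\ge f_b(x_t)-x_t\ge s\Delta_t.$$
Hence $\Delta_{t+n}\le(1-1/\kappa)\Delta_t$.

The *loss* of an edge $e$ of a Max vertex $v$ is
$$\lambda_e=f_v(x^*)-r_e-\sum_wPr(e,w)f_w(x^*)\ge0.$$
Let $\lambda(\sigma)$ be the largest loss of an edge of $\sigma$. Induction on height gives $f_{b,\sigma}(x^*)\ge x^*-n\lambda(\sigma)$. Also $f_{b,\sigma_t}(x^*)\le x_t+(1-s)\Delta_t=x^*-s\Delta_t$. So $s\Delta_t\le n\lambda(\sigma_t)$.

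In the other direction, let $t'\ge t+n$ and $e=\sigma_{t'}(v)$. By Lemma 3.1 and the slope bounds,
$$f_v(x^*)-\lambda_e\ \ge\ f_{v,\sigma_{t'}}(x^*)\ \ge\ f_v(x_t)+\alpha_v\Delta_t\ \ge\ f_v(x^*)-\kappa s\Delta_t .$$
So $\lambda(\sigma_{t'})\le\kappa s\Delta_t$.

Put $\ell=\lceil\kappa\ln(2n\kappa)\rceil$. The three estimates give $\lambda(\sigma_{t'})\le\lambda(\sigma_t)/2$ for all $t'\ge t+n(\ell+1)$. If $\lambda(\sigma_t)=0$, then $\sigma_t$ is optimal. Otherwise its edge of largest loss is never used from time $t+n(\ell+1)$ on. At most $m$ edges can be eliminated, which proves the first claim.

For the second claim, let $\gamma$ be the discount factor. Every path has at most $n$ edges, so we may take $s=1-\gamma$ and $\kappa=n$. ∎

## 4 Exponential Strategy Improvement

Two things are needed to turn the example of Section 3 into a lower bound. Its gain functions must be encoded in a game of logarithmic size. The slow behavior must also survive when vertices act on outdated values, as they do in ordinary strategy iteration.

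### 4.1 The Game

Fix integers $k\ge1$, $R\ge1$ and $h\ge0$. The main theorem uses $R=1$. Put
$$K=k+2,\qquad d=5K,\qquad D=10R,\qquad M=Dd,\qquad L_j=2^{k-j}M\quad(0\le j\le k).$$
Choose $\gamma=1-\varepsilon$, where
$$0<\varepsilon\le\frac1{100(k+h)L_0}.\tag{3}$$

The game has two vertices $a$ and $b$, and $D$ *ladders* numbered $c=0,\dots,D-1$. The vertex $a$ has one edge, which leads to $b$ with reward $0$ and discount factor $1/2$. All other edges have discount factor $\gamma$.

Ladder $c$ has layers $j=1,\dots,k$ and is defined in Figure 1. Each equation defines a vertex. A term $w+r$ on its right side is an edge to $w$ with reward $r$. Vertices defined by a maximum belong to Max, and all others belong to Min. We call $p_j$ and $q_j$ the *inputs* of layer $j$.

$$
\begin{array}{lll}
\textit{Sorting rail}\\
p_1=a-cd-L_1, & q_1=b,\\
p_j=\mathrm{hi}_{j-1}-L_j, & q_j=\mathrm{lo}_{j-1} & (j\ge2),\\
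\mathrm{hi}_j=\max(p_j,q_j), & \mathrm{lo}_j=\min(p_j,q_j).\\[6pt]
\textit{Return rail}\\
\mathrm{hi}'_k=\mathrm{hi}_k, & \mathrm{lo}'_k=\mathrm{lo}_k,\\
\mathrm{hi}'_j=p'_{j+1}+L_{j+1}, & \mathrm{lo}'_j=q'_{j+1} & (j<k),\\
v''=\min(v,\mathrm{hi}'_j), & v'=\max(\mathrm{lo}'_j+1,\ v'') & (v\in\{p_j,q_j\}).
\end{array}
$$

*Figure 1: Ladder $c$. The sorting rail shifts and sorts a pair of values $k$ times. The return rail undoes these steps.*

Finally, the Min vertex $b$ has a loop with reward $0$, and an edge with reward $1$ to the vertex $q'_1$ of each ladder.

Play in a ladder follows the return rail through increasing layers, crosses to the sorting rail, and follows it through decreasing layers. So every cycle contains $b$. There are $n=100kR+2$ vertices, of which $3kD$ belong to Max. Bags consisting of $a$, $b$ and two consecutive layers of one ladder form a path decomposition of width at most $21$.

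It is convenient to write $x=-2z$ and call $z$ the *position*. The position of a strategy is $z(\sigma)=-x(\sigma)/2$, and it is nonincreasing along a run. When $b_t$ has value $x$, the vertex $a$ has value $x/2=x+z$.

The *ideal payoff* of a path to $b_t$ is its payoff with $\gamma$ replaced by $1$. It equals $x$ plus the sum of the rewards, plus $z$ if the path visits $a$.

**Lemma 4.1** *Let $0\le z\le L_0$ and $x=-2z$. If $b_t$ is given any value in $[x,\ x+2h\varepsilon L_0]$, the payoff of every path to $b_t$ is within $1/4$ of its ideal payoff at $z$. If $x=x(\sigma)$, then $x^{[h]}$ lies in this interval.*

*Proof.* A path has at most $5k+1\le6k$ edges with discount factor $\gamma$, and the absolute values of its rewards sum to at most $2L_0$. With terminal value $x$, every suffix therefore has payoff at most $4L_0$ in absolute value. Each such edge contributes an error of at most $4\varepsilon L_0$. Raising the terminal value adds at most $2h\varepsilon L_0$. By (3), the total error is at most $1/4$.

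The loop at $b$ gives $f_b(y)\le\gamma y$. Hence $x\le x^{[h]}\le\gamma^hx\le x+2h\varepsilon L_0$. ∎

### 4.2 One Ladder

Fix ladder $c$ and a position with $0\le z-cd\le L_0$. Every $z\in[M-K,L_0]$ meets this condition for all ladders.

Define *nominal values* as follows. Put $N(b)=0$ and $N(a)=z$, and evaluate the equations of the sorting rail without discounting. A vertex with one or two primes gets the nominal value of the corresponding unprimed vertex.

Let $\delta_j=|N(p_j)-N(q_j)|$. Then $\delta_1=|z-cd-L_1|$ and $\delta_j=|\delta_{j-1}-L_j|$. By induction,
$$\delta_j\text{ is the distance from }z-cd\text{ to the nearest odd multiple of }L_j.\tag{4}$$

The *walls* of the ladder are the positions $id$ with $i\equiv c\pmod D$. Its *cells* are the open intervals of length $M$ between consecutive walls. Each $\delta_j$ is at least the distance from $z$ to the nearest wall. Put $I=2^kD-1$. At a wall $id$ with $D\le i\le I$, exactly one $\delta_j$ vanishes.

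We call the inputs of a layer *larger* and *smaller* according to their nominal values, breaking a tie arbitrarily. These roles are constant on a cell.

The *slack* of an edge $e$ from $v\neq a$ to $w$ is $r_e+N(w)-N(v)$. The edge of $a$ has slack $0$. The slack of a path is the sum over its edges. By telescoping, a path from $v$ to $b_t$ has
$$\text{ideal payoff}=x+N(v)+\text{slack}.\tag{5}$$
The edge from $b$ into the ladder has slack $1$. A vertex with only one edge has slack $0$ on it. The other slacks in the ladder are as follows.

| Edge | Owner | Slack |
|---|---|---|
| $\mathrm{lo}_j\to v$ | Min | $0$ if $v$ is smaller, $\delta_j$ if larger |
| $\mathrm{hi}_j\to v$ | Max | $0$ if $v$ is larger, $-\delta_j$ if smaller |
| $v''\to v$ | Min | $0$ |
| $v''\to\mathrm{hi}'_j$ | Min | $0$ if $v$ is larger, $\delta_j$ if smaller |
| $v'\to v''$ | Max | $0$ |
| $v'\to\mathrm{lo}'_j$ | Max | $1$ if $v$ is smaller, $1-\delta_j$ if larger |

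Two edges in each layer are called *bad*: the edge from $\mathrm{hi}_j$ to the smaller input, and the edge $v'\to\mathrm{lo}'_j$ for the larger input $v$. All other edges have nonnegative slack.

A strategy is *armed* for a cell of the ladder if, at positions in that cell, it uses no bad edge of the ladder and uses $v'\to\mathrm{lo}'_j$ for every smaller input $v$. This determines all its choices in the ladder. An armed strategy collects the small rewards on the return rail, but it also lets Min stop its progress at the next wall.

**Lemma 4.2**

*(a) If $z\in[M-K,L_0]$ and $\sigma$ uses no bad edge of any ladder at $z$, then $z(\sigma)\le z$.*

*(b) Let $D\le i\le I$. If $\sigma$ is armed for the cell $(id,id+M)$ of ladder $i\bmod D$, then $z(\sigma)>id-K$, whatever its choices in the other ladders.*

*Proof.* (a) Let $x=-2z<0$. Every path from $b_s$ that enters a ladder and follows $\sigma$ has slack at least $1$. By (5) and Lemma 4.1, its payoff exceeds $x$. The loop pays $\gamma x>x$. Now apply (1).

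(b) Let $z$ vary in the cell. By induction on the layer, one input of each layer has constant nominal value and the other has nominal value $z$ plus a constant. Call them *flat* and *steep*. The same holds for the pair $\mathrm{hi}_\ell,\mathrm{lo}_\ell$. On the sorting rail, edges of slack zero lead from flat vertices through flat vertices to $b_t$, and from steep vertices through steep vertices to $a$. These paths are consistent with $\sigma$.

Let $j$ be the layer in which $\delta_j$ vanishes at the wall $id$. By (4), $\delta_j=z-id$ on the cell. This increases with $z$, so in layer $j$ the steep input is larger and $\mathrm{lo}_j$ is flat.

Min plays from $b_s$ to $q_1'$, where $q_1$ is flat. Suppose that play is at $v'$ for the flat input $v$ of layer $\ell$. If $v$ is smaller, $\sigma$ moves to $\mathrm{lo}'_\ell$ with slack $1$. If $v$ is larger, $\sigma$ moves to $v''$ and Min moves to $\mathrm{hi}'_\ell$, with slack $0$. In both cases play reaches the primed copy of the flat member of the sorted pair. For $\ell<k$ it then continues to the primed flat input of layer $\ell+1$.

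After layer $k$, play enters the sorting rail at a flat vertex and descends with slack zero to $\mathrm{lo}_j$. There Min moves to the steep input, with slack $z-id$. Play then descends with slack zero to $a$ and $b_t$.

The ideal payoff of this path is at most $x+k+1+z-id$. The path visits $a$, so its rewards sum to at most $k+1-id$, and the same bound on its ideal payoff holds at every position. At $z=id-K$ the bound is $x-1$. Lemma 4.1 gives $g_\sigma(x)<0$ there, and (1) gives $z(\sigma)>id-K$. ∎

Next we show that updates drive a ladder toward its armed strategy.

**Lemma 4.3** *Let $z(\sigma)\in[M-K,L_0]$, and take slacks at this position. Consider an update with lookahead $h$ of a Max vertex $u$ in layer $\ell$ of a ladder.*

*(a) Suppose that $u$ has a bad edge, and that every path which starts with its other edge and then follows $\sigma$ has slack at least $-E$. If $\delta_\ell\ge E+K$, the update does not choose the bad edge.*

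*(b) Suppose that $z(\sigma)$ lies in a cell, at distance at least $K$ from both ends, and that $\sigma$ uses no bad edge of the ladder. Then the update chooses the edge of the armed strategy for that cell.*

*Proof.* Define the score of $e\in E_u$ as $Q_Y(e)-x(\sigma)-N(u)$. The update picks an edge of highest score. We bound scores using (2), (5) and Lemma 4.1.

Since $Y\ge\mathcal V_\sigma$, the score of $e$ is at least the least slack of a path that starts with $e$ and then follows $\sigma$, minus $1/4$.

For an upper bound, let Min move from each $v''$ to $v$, and from each $\mathrm{lo}_j$ to the smaller input. These edges have slack zero. By the upper bounds in (2), the score of $e$ is at most the greatest slack of a path that starts with $e$ and respects these choices, plus $1/4$. On such a path only the edges $v'\to\mathrm{lo}'_j$ can have positive slack, and they contribute at most $1$ per layer. So a bad edge of layer $\ell$ scores at most $k-\delta_\ell+1/4$. An edge $v'\to v''$ scores at most $1/4$, because the path then moves directly to the sorting rail.

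In (a), the bad edge scores at most $-E-7/4$, and the other edge scores at least $-E-1/4$.

In (b), part (a) with $E=0$ handles every vertex that has a bad edge. The remaining Max vertices are the $v'$ with $v$ smaller. At such a vertex the edge to $\mathrm{lo}'_\ell$ scores at least $3/4$, and the edge to $v''$ scores at most $1/4$. ∎

### 4.3 The Relay

The walls of the ladders interleave. When the position passes a wall, the ladder that owns it needs three rounds of updates to become armed for its next cell. The walls of the other ladders provide this time.

Call a run *$R$-fair* if it has the following property. Whenever iterations $\tau_1<\dots<\tau_R$ update vertices in ladders $c,c-1,\dots,c-R+1\pmod D$ respectively, every Max vertex is updated in some iteration of $[\tau_1,\tau_R]$. A full run is $1$-fair.

Let $\sigma_0$ be armed, in every ladder, for the cell containing the position $L_0-K$.

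**Lemma 4.4** *Every $R$-fair run with lookahead $h$ from $\sigma_0$ to an optimal strategy changes the strategy in at least $2^k$ iterations.*

*Proof.* Write $z_t=z(\sigma_t)$. By Lemma 4.2(a), $z_0\le L_0-K=(I+1)d-K$. Applying the same lemma to a strategy with no bad edges at $M-K$ shows that an optimal strategy has position at most $M-K=Dd-K$.

For $D-1\le i\le I$, we may therefore let $t_i$ be the first time with $z_t\le(i+1)d-K$. In particular $t_I=0$. For $D\le i\le I$, *stage $i$* consists of the iterations $t_i\le t<t_{i-1}$. During this stage,
$$id-K<z_t\le(i+1)d-K.\tag{6}$$

We prove the following claim by downward induction on $i=I,\dots,D$.

> $(C_i)$ The strategy $\sigma_{t_i}$ is armed for the cell $(id,id+M)$ of ladder $i\bmod D$.

By Lemma 4.2(b), $\sigma_{t_{i-1}}$ is not armed for this cell. So $(C_i)$ implies that some iteration of stage $i$ changes an edge of ladder $i\bmod D$. There are $D(2^k-1)\ge2^k$ stages, so the claims imply the lemma.

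First let $i>I-D$. Then $\sigma_0$ is armed for the required cell. Every iteration before $t_i$ has position in $((i+1)d-K,\ L_0-K]$, which is inside this cell and at distance at least $K$ from its ends. By Lemma 4.3(b), the ladder stays armed.

Now let $i\le I-D$ and put $i'=i+D$. We follow ladder $i\bmod D$ from time $t_{i'}$. By $(C_{i'})$, it is then armed for the cell above the wall $i'd$. Let $j$ be the layer in which $\delta_j$ vanishes at that wall.

*Bad choices stay in layer $j$.* During stages $i',i'-1,\dots,i'-3R$, (4) and (6) give
$$\delta_j=|z_t-i'd|\le3Rd+K<M.$$
No other wall of the ladder is reached. So the bad edges outside layer $j$ are the same throughout these stages, and at the start none is used.

While none is used, every path following the strategy has slack at least $-2\delta_j$, because it contains at most one bad edge on each rail. For $\ell\ne j$ we have
$$\delta_\ell\ge M-\delta_j\ge2\delta_j+K,$$
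since $3\delta_j+K\le9Rd+4K\le M$. By Lemma 4.3(a) with $E=2\delta_j$, no update in these stages chooses a bad edge outside layer $j$.

*Three rounds arm the ladder.* Divide stages $i'-1,\dots,i'-3R$ into three blocks of $R$ stages. By the induction hypothesis, each of these stages updates a vertex in its own ladder. By fairness, every Max vertex is updated in each block. Throughout the blocks the position lies in the cell $(id,i'd)$, at distance at least $K$ from both ends.

1. Paths from the inputs of layer $j$ that follow the strategy use only lower layers after their first edge, so they contain no bad edge. By Lemma 4.3(a) with $E=0$, every update of $\mathrm{hi}_j$ in the three blocks chooses the larger input. After the first block, the strategy uses no bad edge of the sorting rail.

2. Let $v$ be the larger input of layer $j$. After the first block, paths from $v''$ that follow the strategy contain no bad edge, since their Max vertices lie on the sorting rail or in higher layers. So every update of $v'$ in the last two blocks chooses $v''$. After the second block, the strategy uses no bad edge of the ladder.

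3. By Lemma 4.3(b), every update in the third block chooses the armed edge. After that block, the ladder is armed for $(id,i'd)$.

By (6), all remaining iterations before $t_i$ have position in $(id+d-K,\ i'd-K]$. Lemma 4.3(b) keeps the ladder armed through them. This proves $(C_i)$. ∎

**Theorem 4.5** *For all $k\ge1$ and $h\ge0$, the game of Section 4.1 with $R=1$ has the following property. Every full run with lookahead $h$ from $\sigma_0$ needs at least $2^k$ iterations to reach an optimal strategy.*

*Proof.* A full run is $1$-fair, so Lemma 4.4 applies. ∎

Taking $h=2^k$, and letting $\varepsilon$ be the largest power of two allowed by (3), gives our main result.

**Theorem 4.6** *For every $k\ge1$ there is a deterministic almost acyclic game with $100k+2$ vertices, pathwidth at most $21$, two edges at each Max vertex, and $O(k)$-bit data, in which all edges but one have the same discount factor. From a suitable initial strategy, strategy iteration takes at least $2^k$ iterations on this game. The same holds with Gauss–Seidel sweeps, with exact Newton steps, and for every other full run with lookahead at most $2^k$.*

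### 4.4 Other Switching Rules

Lemma 4.4 also applies to rules that switch only some of the improvable vertices. We consider three such rules.

- *Round-robin* inspects the Max vertices in a fixed cyclic order and switches each one that is improvable when inspected.
- *Switch-Half* switches each improvable vertex independently with probability $1/2$ [MS99].
- *Random-Edge* makes one improving switch, chosen uniformly.

Each rule evaluates the strategy again after every change. For earlier lower bounds on round-robin and Random-Edge, on graphs with many disjoint cycles, see [AF17; FHZ11].

**Theorem 4.7** *There are deterministic almost acyclic games with $n$ vertices, bounded pathwidth and $O(n)$-bit data, together with initial strategies, on which:*

*(a) round-robin with a suitable order makes $2^{\Omega(n)}$ switches;*

*(b) Switch-Half takes $2^{\Omega(n^{1/2})}$ iterations with probability $1-o(1)$;*

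*(c) Random-Edge takes $2^{\Omega(n^{1/3})}$ iterations with probability $1-o(1)$.*

*Proof.* Take $h=0$ and equality in (3). All updates use $Y=\mathcal V_\sigma$ and keep the old edge in a tie.

(a) List the Max vertices ladder by ladder, in increasing order of $c$. An interval containing updates in ladders $c$, $c-1$ and $c-2$, in this order, contains a complete visit to every ladder. So the run is $3$-fair, and we may take $R=3$.

For (b), update each Max vertex independently with probability $1/2$. For (c), update one uniformly chosen Max vertex. Apart from iterations that change nothing, these are the stated rules.

Let $T=2^{k+1}n$. An iteration changes a nonoptimal strategy with probability at least $1/n$. Hence the probability that the first $T$ iterations neither reach an optimal strategy nor make $2^k$ changes is $o(1)$. By Lemma 4.4, it remains to show that these iterations are $R$-fair with probability $1-o(1)$.

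(b) Take $R=3k$, so that $n=O(k^2)$. The probability that some Max vertex is missed by some $R$ consecutive iterations is at most $Tn2^{-3k}=o(1)$.

(c) Take $R=18k^2$, so that $n=O(k^3)$. Call $9k^2D$ consecutive iterations a *window*. There are $3kD$ Max vertices, so some window starting before $T$ misses one of them with probability at most $Tne^{-3k}=o(1)$.

Fix a window and a ladder $c$, and match the sequence $c,c-1,\dots$ greedily against the ladders updated in the window. Each iteration advances the match with probability $1/D$. The length of the match is binomial with mean $9k^2$, and by the Chernoff bound it reaches $R$ with probability at most $e^{-3k^2}$. Take a union bound over the at most $TD$ choices. With probability $1-o(1)$, every interval $[\tau_1,\tau_R]$ in the definition of fairness contains a whole window, and so updates every Max vertex. ∎

### 4.5 Discounted and Simple Stochastic Games

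Consider turn-based stochastic games with one discount factor $\gamma$ and *horizon* $H=1/(1-\gamma)$. On these games strategy iteration takes $O(mH\log(nH))$ iterations [HMZ13].

**Corollary 4.8** *For every sufficiently large $H$ there is a discounted turn-based stochastic game with horizon $H$ and $O(\log H)$ vertices and edges on which strategy iteration takes $\Omega(H/\log^2H)$ iterations from a suitable initial strategy. Only one edge is stochastic. Apart from an absorbing zero-reward state, the game is almost acyclic and has spread at most $H$.*

*Proof.* Take $R=1$, $h=0$ and $\varepsilon=1/H$. Condition (3) reads $5000k(k+2)2^k\le H$, and the largest such $k$ has $2^k=\Omega(H/\log^2H)$. Let the edge of $a$ have discount factor $\gamma$ and lead to $b$ with probability $1/(2\gamma)$, and otherwise to the absorbing state. No value changes, so Theorem 4.5 applies. Every edge stops play with probability at least $1/H$, which gives the bound on the spread. ∎

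Thus, for any constant $\eta>0$, the bound of [HMZ13] cannot be replaced by $\mathrm{poly}(m)\,H^{1-\eta}$, and that of Theorem 3.2 cannot be replaced by $\mathrm{poly}(m)\,\kappa^{1-\eta}$.

A *simple stochastic game* [Con92] has Max, Min and fair-coin vertices, each with two outgoing edges, and two sinks that pay $0$ and $1$. There are no other rewards.

**Corollary 4.9** *There are stopping simple stochastic games with $n$ vertices, in which one vertex meets every cycle outside the sinks, on which strategy iteration takes $2^{\Omega(\sqrt n)}$ iterations from a suitable initial strategy.*

*Proof.* We apply the reduction of [ZP96] to the game of Theorem 4.6. Let $\mu_e$ be the discount factor of $e$, and let $C$ be the least power of two with $C\ge|r_e|/(1-\mu_e)$ for all $e$. Replace $e$ by a lottery that moves to the end-vertex of $e$ with probability $\mu_e$, to the $1$-sink with probability $(1-\mu_e)/2+r_e/(2C)$, and otherwise to the $0$-sink.

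Under every strategy, each vertex value and each $Q$-value $y$ becomes $1/2+y/(2C)$. So strategy iteration makes the same choices.

The probabilities are dyadic with $O(k)$ bits. A lottery can be implemented by revealing the bits of a uniform number and comparing it with two thresholds. At each depth at most two prefixes are undecided, so this takes an acyclic network of $O(k)$ fair coins. Replace the choice at $b$ by a binary tree of Min vertices rooted at $b$, and duplicate the edge of each vertex that has only one. The resulting game has $O(k^2)$ vertices, and $b$ still meets every cycle. ∎

## 5 Summary and Discussion

The polynomial bound for policy iteration on almost acyclic MDPs does not extend to two players. With one player, a Newton step makes progress in height or in slope. With two, the opponent can keep the gain flat near the current value and make it fall just beyond. A graph of bounded pathwidth can repeat this exponentially often. What remains is convergence at a rate set by the spread, and Theorem 3.2 and Corollary 4.8 determine that dependence up to logarithmic factors.

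The difficulty lies in the method, since bisection on the value of the bottleneck solves these games in polynomial time. Theorem 4.6 shows that a more thorough improvement step does not help, even when it solves the rolled-out game exactly.

Our lower bounds use a chosen initial strategy and fair update schedules. They do not cover rules that select a single switch by the size of its gain, or the simultaneous method of [PAI69]. We also leave open whether the exponent $\sqrt n$ in Corollary 4.9 can be raised to $n$.
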